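# A short proof that permutation-invariant codes need seven qubits to correct an error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Using linear programming, Ouyang and Lai stated two non-existence theorems for quantum codes. One excludes $[[5,1,3]]$ permutation-invariant codes with nonnegative Dicke coefficients. We prove it by counting dimensions, with no condition on the coefficients: a permutation-invariant code on $n$ qubits with dimension $M\ge2$ and distance at least three satisfies $4M\le n+1$. A similar count gives $dM\le n-d+2$ for $M\ge 2$ and any distance $d$, which implies all of their tabulated upper bounds. Their other theorem, on three-qubit amplitude damping codes, is false as stated, and we give a counterexample. In its place we prove that, for small damping rate $\gamma$, every three-qubit code of dimension at least two has worst-case infidelity at least a positive constant times $\gamma$ under every trace-preserving recovery.

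## I. Introduction

The oldest way to bound the size of an error-correcting code is to count. Distinct errors should move the code to distinct places, and all these places must fit in the available space. For quantum codes this reasoning has a gap, because a nonzero combination of errors can annihilate the whole code. Such codes are called degenerate, and bounds that cover them usually rely on quantum weight enumerators [1] and linear programming.

Ouyang and Lai [2] extended this machinery to general quantum channels and to permutation-invariant (PI) codes. Their paper has two theorems.

- **[2, Theorem 10].** No $[[5,1,3]]$ PI code has logical codewords with nonnegative coefficients in the Dicke basis.
- **[2, Theorem 7].** No three-qubit code of dimension two is a $(1,9.8\times10^4)$-AD code, where AD stands for amplitude damping.

Several proofs of the PI theorem are known. The one in [2] combines the weight enumerator that a five-qubit code must have with estimates on Dicke inner products. Ruskai [3] had already excluded five-qubit PI codes by appealing to Rains's uniqueness theorem for the five-qubit code [4]. One can also appeal to the purity of codes that meet the quantum Singleton bound [5]. These deductions are brief, but the work lies in the theorems they quote. Zhang and Chen [6] recently proved $n>(1-1/M)\,d(d+1)$ for PI qubit codes with $M,d\ge2$, using spherical harmonics and a gradient estimate. Their bound shows that the seven-qubit codes of Pollatsek and Ruskai [7] have minimum length.

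The closest work to ours is by Barg [8, Eq. (4)]. He notes that counting gives $M(t+1)^2\le n+1$ for *nondegenerate* PI codes correcting $t$ errors, and he treats the general case with Racah polynomials. Related bounds appear in [9], [10].

Our observation is that for $t=1$ the degenerate case cannot arise among collective errors. A nonzero collective error acts on the symmetric subspace by a three-term recurrence, and so annihilates at most a line. The plain count therefore applies to every PI code with $M\ge2$ and distance at least three. This proves [2, Theorem 10] from the definition of distance alone, for arbitrary complex coefficients. It also excludes six qubits.

The AD theorem cannot be proved, because it is false under the definition given in [2]. We exhibit a counterexample and then prove the conclusion that the theorem was meant to support, stated in terms of fidelity.

In Sec. II we fix notation and recall the counting argument. Sec. III contains the proof of the PI theorem. In Sec. IV we recover the tables of [2], and in Sec. V we treat AD errors. We close with a discussion in Sec. VI.

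## II. Preliminaries

### A. Quantum codes

An $n$-qubit code is a subspace $\mathcal Q\subseteq(\mathbb C^2)^{\otimes n}$. We write $M$ for its dimension and $P$ for its projector. The code has *distance at least $d$* if it satisfies the Knill–Laflamme conditions [11]: for each operator $E$ acting on fewer than $d$ qubits, there is a scalar $g_E$ such that

$$\langle\phi|E|\psi\rangle=g_E\langle\phi|\psi\rangle\qquad\text{for all }\phi,\psi\in\mathcal Q. \tag{1}$$

Condition (1) then also holds for sums of such operators. A $[[5,1,3]]$ code has $n=5$, $M=2$ and distance three. For a $2\times2$ matrix $m$, we write $m^{(j)}$ for $m$ acting on qubit $j$.

### B. The symmetric subspace

Let $\mathcal S_n$ be the space of $n$-qubit vectors fixed by every permutation of the qubits. Its elements are the vectors

$$\psi=\sum_{x\in\{0,1\}^n}\psi_{\mathrm{wt}(x)}|x\rangle,\qquad \psi_0,\dots,\psi_n\in\mathbb C,$$

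where $\mathrm{wt}$ is the Hamming weight. Hence $\dim\mathcal S_n=n+1$. Up to positive factors, the $\psi_w$ are the Dicke coefficients of $\psi$. As in [2], a *PI code* is a subspace of $\mathcal S_n$.

### C. Counting errors

The following is the standard argument behind the quantum Hamming bound.

**Lemma 1.** Let $E_u$ be maps on $(\mathbb C^2)^{\otimes n}$, with values in a Hilbert space, that depend linearly on a parameter $u\in\mathbb C^r$. Suppose that every $E_u^\dagger E_v$ satisfies (1), and that $E_u\mathcal Q\ne0$ whenever $u\neq0$. Then the vectors $E_u\psi$ with $\psi\in\mathcal Q$ span a space of dimension $rM$.

*Proof.* By (1), $\langle E_u\phi|E_v\psi\rangle=g(u,v)\langle\phi|\psi\rangle$ for a sesquilinear form $g$. Since $g(u,u)=\|E_u\psi\|^2$ for every unit codeword $\psi$, the form is positive definite. Take a $g$-orthonormal basis $\{u_i\}$ of $\mathbb C^r$ and an orthonormal basis $\{\phi_j\}$ of $\mathcal Q$. The $rM$ vectors $E_{u_i}\phi_j$ are orthonormal and span the space. ∎

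## III. Collective errors on permutation-invariant codes

To each $2\times 2$ matrix we attach a *collective error*:

$$C_m=m^{(1)}+\dots+m^{(n)},\qquad m=\begin{pmatrix}a&b\\c&e\end{pmatrix}.$$

These are the combinations of the identity and the averaged Pauli errors used in [7]. They commute with permutations, so they map $\mathcal S_n$ into itself. A string of weight $w$ has $w$ ones and $n-w$ zeros, so for $\psi\in\mathcal S_n$,

$$(C_m\psi)_w=wc\,\psi_{w-1}+\big((n-w)a+we\big)\psi_w+(n-w)b\,\psi_{w+1}. \tag{2}$$

The undefined entries $\psi_{-1}$ and $\psi_{n+1}$ have coefficient zero.

**Lemma 2.** If $m\neq0$, the kernel of $C_m$ in $\mathcal S_n$ has dimension at most one.

*Proof.* Set (2) equal to zero for all $w$. If $b\ne0$, then $\psi_0$ determines $\psi_1,\dots,\psi_n$ in turn. If $c\neq0$, then $\psi_n$ determines $\psi_{n-1},\dots,\psi_0$ in turn. If $b=c=0$, then $(n-w)a+we$ vanishes for at most one $w$, and all other entries of $\psi$ must be zero. ∎

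**Theorem 3.** A PI code on $n$ qubits with dimension $M\ge2$ and distance at least three satisfies

$$4M\le n+1 .$$

In particular $n\ge7$, and there is no $[[5,1,3]]$ PI code.

*Proof.* Each $C_m^\dagger C_{m'}$ is a sum of operators on at most two qubits, so it satisfies (1). Since $M\ge2$, Lemma 2 shows that $C_m\mathcal Q\ne0$ for $m\neq0$. By Lemma 1 with $r=4$, the vectors $C_m\psi$ span a $4M$-dimensional subspace of $\mathcal S_n$, and $\dim\mathcal S_n=n+1$. ∎

This completes the proof of [2, Theorem 10]. The seven-qubit codes of [7] attain the bound with equality.

## IV. Dimension bounds for arbitrary distance

Ouyang and Lai also tabulate upper bounds on $M$ for $n\le12$ and $d\le6$. To recover these, we apply Lemma 1 to the deletion of qubits. A related rank argument was used by Kubischta and Teixeira [12] for distance two and $n\le3$. The recurrence step below is classical in the theory of Hankel matrices.

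For $0\le k\le n$ and $f=(f_0,\dots,f_k)\in\mathbb C^{k+1}$, define

$$D_f=\sum_{s=0}^k f_s\,\langle 1^s0^{k-s}|\otimes I ,$$

where $I$ acts on the last $n-k$ qubits. The product $D_f^\dagger D_{f'}$ acts on the first $k$ qubits only. Moreover, $D_f$ maps $\mathcal S_n$ into $\mathcal S_{n-k}$, with

$$(D_f\psi)_w=\sum_{s=0}^kf_s\,\psi_{w+s},\qquad 0\le w\le n-k. \tag{3}$$

**Theorem 4.** A PI code on $n$ qubits with dimension $M\ge2$ and distance at least $d$ satisfies

$$dM\le n-d+2 .$$

*Proof.* Since $M\ge2$, some operator violates (1), so $d\le n$. Call $k$ *good* if $D_f\mathcal Q\neq0$ for every nonzero $f\in\mathbb C^{k+1}$. Zero is good. Let $k$ be the largest good integer not exceeding $d-1$. By Lemma 1, the vectors $D_f\psi$ with $f\in\mathbb C^{k+1}$ and $\psi\in\mathcal Q$ span a subspace $W\subseteq\mathcal S_{n-k}$ of dimension $(k+1)M$. If $k=d-1$, the claim follows.

Otherwise $k+1$ is not good, so $D_h\mathcal Q=0$ for some nonzero $h\in\mathbb C^{k+2}$. By (3), each $\chi=D_f\psi$ satisfies

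$$\sum_{u=0}^{k+1}h_u\,\chi_{w+u}=\sum_{s=0}^kf_s\,(D_h\psi)_{w+s}=0,\qquad 0\le w<n-2k .$$

These equations are linearly independent, since their coefficient vectors are shifts of one nonzero vector. There are $\max(n-2k,0)$ of them, in $n-k+1$ unknowns. Hence $(k+1)M=\dim W\le k+1$, which contradicts $M\ge2$. ∎

Table I lists the resulting bounds. Each is at most the corresponding entry of [2, Tables I and II].

| | $n=3$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|
| $d=2$ | 1 (1) | 2 (3) | 2 (5) | 3 (7) | 3 (8) | 4 (9) | 4 (10) | 5 (11) | 5 (12) | 6 (13) |
| $d=3$ | | | 1 (1) | 1 (2) | 2 (4) | 2 (6) | 2 (10) | 2 (11) | 3 (12) | 3 (13) |
| $d=4$ | | | | | 1 (1) | 1 (2) | 1 (4) | 2 (6) | 2 (9) | 2 (13) |
| $d=5$ | | | | | | 1 (1) | 1 (1) | 1 (1) | 1 (2) | 1 (4) |
| $d=6$ | | | | | | | | | 1 (1) | 1 (1) |

*Table I. Upper bounds on $M$ for all PI qubit codes, from Theorems 3 and 4. In parentheses are the bounds of [2, Table I], which assume nonnegative coefficients. We do not claim that the individual entries are new or best possible.*

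## V. Amplitude damping errors

### A. A counterexample

The AD channel $\mathcal N_\gamma$ has Kraus operators

$$K_0=|0\rangle\langle0|+\sqrt{1-\gamma}\,|1\rangle\langle1|,\qquad K_1=\sqrt\gamma\,L,\qquad\text{where } L=|0\rangle\langle1|.$$

On $n$ qubits, the Kraus operators are $K_x=K_{x_1}\otimes\dots\otimes K_{x_n}$. The enumerators of [2] are

$$A_i=\frac1{M^2}\sum_{\mathrm{wt}(x)=i}|\mathrm{tr}(K_xP)|^2,\qquad B_i=\frac1M\sum_{\mathrm{wt}(x)=i}\mathrm{tr}(K_xPK_x^\dagger P).$$

By [2, Definition 6], a code is a *$(t,c)$-AD code* if $B_i-A_i\le c\gamma^{t+1}$ for $0\le i\le t$ and $0\le\gamma\le1$.

**Example 1.** Let $\mathcal Q=\mathrm{span}\{|100\rangle,|010\rangle\}$, the dual-rail code with one idle qubit. Then $K_{000}P=\sqrt{1-\gamma}\,P$. For $x\ne000$, the operator $K_x$ maps $\mathcal Q$ into $\mathbb C|000\rangle$, so $PK_xP=0$. Therefore

$$A_0=B_0=1-\gamma,\qquad A_i=B_i=0\quad(i=1,2,3).$$

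So $\mathcal Q$ is a two-dimensional three-qubit $(1,c)$-AD code for every $c\ge0$, and [2, Theorem 7] is false as stated.

The same code gives a feasible point of the linear program in [2], for any list of values of $\gamma$. Indeed, $A_i$ and $B_i$ are quadratic forms in the Pauli coordinates of $P$, so they are linear in the tensor square of that coordinate vector, which is invariant under the swap. These facts are the equality constraints of the program, and the values above satisfy its inequalities. The reported infeasibility is therefore not a property of the exact program.

The difficulty lies in the definition. It constrains $PK_xP$, which governs error detection, whereas correction depends on $PK_x^\dagger K_yP$.

### B. Three qubits do not correct a damping error

We now state the intended conclusion in terms of fidelity. We need the known fact that three qubits cannot protect against an erasure [13], [4]. The proof below is an instance of Rains's shadow inequality [14]; see also [15, Proof 5].

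**Lemma 5.** No three-qubit code with $M\ge2$ has distance at least two.

*Proof.* Suppose there is one, and let $\psi,\phi$ be orthonormal codewords. On two copies of the system, let

$$F_j=\tfrac12\sum_{\sigma\in\{I,X,Y,Z\}}\sigma^{(j)}\otimes\sigma^{(j)}$$

be the swap of the two copies of qubit $j$. Write $\langle\cdot\rangle$ for the expectation in $\psi\otimes\phi$. The full swap $F=F_1F_2F_3$ has $\langle F\rangle=|\langle\psi|\phi\rangle|^2=0$. By (1),

$$\langle F_j\rangle=\tfrac12\sum_\sigma g_{\sigma^{(j)}}^2\ge\tfrac12,\qquad \langle FF_j\rangle=\tfrac12\sum_\sigma|\langle\phi|\sigma^{(j)}|\psi\rangle|^2=0 .$$

The inequality holds because the $g_{\sigma^{(j)}}$ are real and $g_I=1$. The operators $I-F_j$ commute and are positive semidefinite, so

$$0\le\Big\langle\prod_{j=1}^3(I-F_j)\Big\rangle=1-\sum_j\langle F_j\rangle+\sum_j\langle FF_j\rangle-\langle F\rangle\le-\tfrac12 ,$$

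a contradiction. ∎

The next proof takes a limit in the necessity argument of Knill and Laflamme [11]. First-order conditions of this kind are familiar from [16], [17].

**Theorem 6.** There are constants $\kappa,\gamma_0>0$ with the following property. For every $0<\gamma\le\gamma_0$, every three-qubit code with $M\ge2$, and every three-qubit quantum channel $\mathcal R$, some unit codeword $\psi$ satisfies

$$1-\langle\psi|\,\mathcal R\big(\mathcal N_\gamma^{\otimes3}(|\psi\rangle\langle\psi|)\big)\,|\psi\rangle\ge\kappa\gamma. \tag{4}$$

*Proof.* Suppose not. Then there are rates $\gamma_l\to0$, isometries $V_l:\mathbb C^2\to\mathbb C^8$ and channels $\mathcal R_l$ for which the left side of (4) is at most $\gamma_l/l$ at every unit vector in the range of $V_l$. By compactness, we may assume that $V_l\to V$ and $\mathcal R_l\to\mathcal R$. Let $\mathcal Q$ be the range of $V$.

Since channels preserve the trace, the left side of (4) equals

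$$\sum_{x}\mathrm{tr}\Big[(I-|\psi\rangle\langle\psi|)\;\mathcal R\big(K_x|\psi\rangle\langle\psi|K_x^\dagger\big)\Big].$$

All terms are nonnegative, so along our sequence each is at most $\gamma_l/l$. As $\gamma\to0$, we have $K_{000}\to I$, and $\gamma^{-1/2}K_x\to L^{(j)}$ when $x$ has a single one in position $j$. Divide the terms of weight one by $\gamma_l$ and pass to the limit. This gives

$$\mathrm{tr}\Big[(I-|\psi\rangle\langle\psi|)\;\mathcal R\big(E|\psi\rangle\langle\psi|E^\dagger\big)\Big]=0$$

for all unit $\psi\in\mathcal Q$ and all $E\in\{I,L^{(1)},L^{(2)},L^{(3)}\}$.

Let $R_k$ be Kraus operators of $\mathcal R$. The last equation says that $R_kE\psi\in\mathbb C\psi$ for every $\psi\in\mathcal Q$, so $R_kE$ acts on $\mathcal Q$ as a scalar. For any $E,E'$ in the same set, it follows that

$$PE^\dagger E'P=\sum_k(R_kEP)^\dagger(R_kE'P)$$

is a multiple of $P$. The matrices $I,L,L^\dagger,L^\dagger L$ span all $2\times2$ matrices. Hence $\mathcal Q$ has distance at least two, contrary to Lemma 5. ∎

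Thus, whatever the constant $c$, no three-qubit code with $M\ge2$ has worst-case infidelity at most $c\gamma^2$ for all small $\gamma$. This holds even when the code and the recovery depend on $\gamma$. The four-qubit code of [16] does reach order $\gamma^2$, so its length is optimal.

## VI. Discussions

The five-qubit theorem of [2] comes down to the fact that eight orthonormal vectors do not fit in a six-dimensional space. The only ingredient beyond the usual Hamming count is Lemma 2. For large distances, our bounds are weaker than the quadratic length bounds of [6], [8].

Theorem 6 replaces [2, Theorem 7] and is not a proof of it. Our argument gives no explicit value of $\kappa$. It also requires the recovery to preserve the trace, so it does not conflict with the three-qubit scheme of Dutta, Jain and Mandayam [18], whose recovery is probabilistic.
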